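# The Price of Confidence in Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the running time of Q-learning depends on the allowed failure probability $\delta$. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor, and let $A$ be the number of actions. With a rescaled linear learning rate, synchronous Q-learning reaches accuracy $\varepsilon$ in
$$O\left(\frac{H^4\ln A+H^3\ln(|S|/\delta)}{\varepsilon^2}\right)$$
steps, with no hidden logarithms. Thus the fourth power of the horizon, which is known to be unavoidable, multiplies neither the confidence term nor the logarithm of the number of states. At high confidence, unmodified Q-learning is minimax optimal. For small $\varepsilon/H$ and $\delta\le(\varepsilon/H)^3$ we prove a matching lower bound for every learning rate sequence. It also shows that the learning rate $1/t^\omega$ needs order $\ln^{1/\omega}(1/\delta)$ steps. Finally, we show that the confidence term remains cubic in $H$ for asynchronous Q-learning, under any exploration strategy with a finite covering time.

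**Keywords:** Reinforcement Learning, Q-Learning, Concentration Inequalities, Sample Complexity, Learning Rates.

## 1. Introduction

Q-learning (Watkins, 1989) estimates the optimal values of a Markov Decision Process (MDP) from sampled transitions, without building a model. A guarantee for it involves an accuracy $\varepsilon$, a horizon $H=1/(1-\gamma)$ and a failure probability $\delta$. Much work has gone into the first two parameters. The third is usually absorbed into a logarithmic factor.

Even-Dar and Mansour (2003) compared the polynomial learning rate $1/t^\omega$ with the linear learning rate $1/t$. They showed that the first converges in time polynomial in $H$, while the second can take exponential time. As functions of $\delta$, however, their bounds rank the two rates in the opposite order. The bound for the linear rate grows like $\ln(1/\delta)$, and the bound for the polynomial rate grows like $\ln^{1/\omega}(1/\delta)$. This suggests a question: what does confidence cost in Q-learning, and which learning rate makes it cheapest?

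We show that the reversal is real, and that the cheapest rate, up to a constant, is the linear rate rescaled by $H$. With this rate Q-learning satisfies an analogue of Hoeffding's inequality. Apart from a shift that does not depend on $\delta$, an entry of the table is too large by $\varepsilon$ after $T$ steps with probability at most
$$\exp\left(-2(1-\gamma)^3\varepsilon^2T\right),$$
and the same holds for being too small. No algorithm can improve the power of $1-\gamma$. For $\gamma$ near one and small $\varepsilon$, no algorithm can improve the constant by a factor of more than $2.4$.

The reason is that Q-learning has two different errors. One is the overestimation caused by maximizing over noisy estimates (Thrun and Schwartz, 1993). It has the same sign at each of the $H$ steps of the horizon, and it accounts for the $H^4$ in the sample complexity. The other is sampling noise, whose contributions along the horizon partly cancel. A union bound over all the noise terms loses this cancellation. We keep it by following the exponential moments of the iterates, and find that only the second error grows as $\delta$ decreases.

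The sharpest earlier bound we know for synchronous Q-learning is due to Li et al. (2024). For $\varepsilon\le1$ it requires $T$ of order $H^4\ln^4(T)\ln(|S|AT/\delta)/\varepsilon^2$. They prove a cubic bound, with extra logarithms, when there is a single action. They also prove a lower bound of $\tilde\Omega(H^4/\varepsilon^2)$, and conclude that Q-learning is not minimax optimal. The minimax rate is $H^3\ln(|S|A/\delta)/\varepsilon^2$ (Azar et al., 2013), and variance reduction attains it up to logarithms (Wainwright, 2019b). The rescaled linear rate was analyzed by Wainwright (2019a), and Chen et al. (2025) obtained sub-Gaussian tails; both worst-case bounds scale as $H^5$.

For asynchronous Q-learning with a stationary exploration policy, Li et al. (2022) give $\tilde O(LH^5/\varepsilon^2)$, where $L$ is the covering time. Li et al. (2024) and Peng (2026) give a leading term $\tilde O(H^4/(\mu_{\min}\varepsilon^2))$, where $\mu_{\min}$ is the smallest stationary probability of a state-action pair. In all these bounds for unmodified Q-learning with several actions, $\ln(1/\delta)$ is multiplied by at least $H^4$.

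Our proofs use several earlier ideas. Peng (2026) compares Q-learning with fixed envelopes above and below $Q^*$. Our envelopes are explicit, and satisfy a risk-sensitive Bellman inequality in the spirit of Howard and Matheson (1972). O'Donoghue (2021) passes exponential moments through a Bellman maximum, for posterior distributions in Bayesian exploration. Our hard MDP is assembled from those of Azar et al. (2013) and Li et al. (2024).

## 2. The Model

An MDP has a finite set of states $S$, and a set $U(s)$ of at most $A$ actions at each state $s$. We write $z=(s,a)$ for a state-action pair and $N$ for the number of pairs. A *sample* of $z$ consists of a reward $r\in[0,1]$ and a next state $s'$. Given the past, it is drawn from a joint distribution that depends only on $z$.

The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The optimal values satisfy
$$Q^*(z)=E[r+\gamma V^*(s')],\qquad V^*(s)=\max_{a\in U(s)}Q^*(s,a),$$
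and lie in $[0,H]$. We fix a deterministic optimal policy $\pi^*$.

In the *synchronous* model (Kearns and Singh, 1999), each step provides an independent sample of every pair. In the *asynchronous* model, an exploration strategy selects one pair $z_t$ at step $t$ and receives a sample of it. The selection may be randomized and may depend on the whole history. An agent following a single trajectory is a special case.

**Definition 1** *Let $L$ and $m$ be positive integers. A strategy has covering time $L$ at scale $m$ if, given any history, with probability at least $1/2$ the next $mL$ steps contain every pair at least $m$ times.*

For $m=1$ this is the probabilistic covering time of Even-Dar and Mansour (2003). By the ergodic theorem, a stationary policy with an irreducible state-action chain has covering time $\lceil2/\mu_{\min}\rceil$ at some scale $m$.

**Notations:** Norms are maximum norms, and inequalities between tables hold entrywise. Throughout, $0<\varepsilon\le H$ and $0<\delta\le1/2$.

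## 3. Q-learning

The algorithm starts from a fixed table $Q_0$ with entries in $[0,H]$. When it receives a sample $(r,s')$ of $z$ at step $t\ge1$, it sets
$$Q_t(z)=(1-\alpha_t)Q_{t-1}(z)+\alpha_t\Big(r+\gamma\max_{b\in U(s')}Q_{t-1}(s',b)\Big).\tag{1}$$
Pairs that are not sampled keep their values. The learning rate is a deterministic sequence $\alpha_t\in[0,1]$, common to all pairs. All entries therefore remain in $[0,H]$.

The *polynomial* rate is $\alpha_t=1/t^\omega$ with $\omega\in(0,1)$. The *linear* rate is $\alpha_t=1/t$. The *rescaled linear* rate is
$$\alpha_t=\frac1{1+(1-\gamma)(t-1)}=\frac H{t+\gamma H}.$$

When $\sum_{t\le T}\alpha_t\ge H$, we define the *memory* at time $T$ to be the least $n$ such that $\sum_{T-n<t\le T}\alpha_t\ge H$. Informally, it is the number of recent steps on which $Q_T$ mainly depends.

## 4. Our Main Results

Our central result bounds the two tails of synchronous Q-learning.

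**Theorem 2** *Consider synchronous Q-learning with the rescaled linear rate. For every $T\ge1$ and every pair $z$, each of the following holds with probability at least $1-\delta$:*
$$Q_T(z)-Q^*(z)\le\sqrt{\frac{H^3\ln(1/\delta)}{2T}}+\sqrt{\frac{2H^4\ln A}{T}}+\frac{\gamma H^2}{T},$$
$$Q^*(z)-Q_T(z)\le\sqrt{\frac{H^3\ln(1/\delta)}{2T}}+\frac{\gamma H^2}{T}.$$
*In particular, there is an absolute constant $K$ such that $\|Q_T-Q^*\|\le\varepsilon$ with probability at least $1-\delta$ whenever*
$$T\ge K\,\frac{H^4\ln A+H^3\ln(|S|/\delta)}{\varepsilon^2}.$$

As $\gamma\to0$, the second inequality becomes Hoeffding's inequality for a sample mean, including its constant. When $A=1$, the theorem gives the minimax rate for temporal difference learning with no extra logarithm. The next theorem treats the two classical rates.

**Theorem 3** *Let $\ell=H\ln A+\ln(2N/\delta)$. Synchronous Q-learning has $\|Q_T-Q^*\|\le\varepsilon$ with probability at least $1-\delta$ if it uses the polynomial rate and*
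$$T\ge\left(\frac{4H^2\ell}{\varepsilon^2}\right)^{\frac1\omega}+\left(2H\ln\frac{2H}\varepsilon\right)^{\frac1{1-\omega}},$$
*or if it uses the linear rate and $T\ge(2H/\varepsilon)^H\lceil2H^2\ell/\varepsilon^2\rceil$.*

In the asynchronous model the strategy may react to the noise, for example by postponing the update of an entry that happens to be high. The confidence term is nevertheless cubic.

**Theorem 4** *Consider asynchronous Q-learning with a strategy that has covering time $L$ at scale $m$, and with $\alpha_t=\min\{1,64LH/t\}$. Let $\ell_T=5H\ln(3NT)+\ln(1/\delta)$. For every $T\ge1$, with probability at least $1-\delta$,*
$$\|Q_T-Q^*\|\le23\sqrt{\frac{LH^3\ell_T}{T}}+\frac{128\,mLH^2\ell_T}{T}.$$

For $\varepsilon\le H/m$ it therefore suffices that $T$ be a large constant times $L\,(H^4\ln(3NT)+H^3\ln(1/\delta))/\varepsilon^2$. For stationary policies one may take $L=\lceil2/\mu_{\min}\rceil$. We have not optimized the second term of the bound, and Peng (2026) treats the initial transient more precisely.

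Next we show that the synchronous bounds cannot be improved by tuning the learning rate. The rate below need not be monotone, and it may depend on $T$, $\varepsilon$, $\delta$ and the MDP.

**Theorem 5** *There is an absolute constant $c>0$ with the following property. For all $\gamma\ge3/4$, $|S|\ge4$ and $A\ge1$ there is an MDP $M_1$ such that the following holds for all $\varepsilon\le cH$ and $\delta\le(\varepsilon/H)^3$. If synchronous Q-learning, started at $Q_0=0$ with any learning rate, has $\|Q_T-Q^*\|\le\varepsilon$ with probability at least $1-\delta$, then $\sum_{t\le T}\alpha_t\ge\frac H2\ln\frac H\varepsilon$, and its memory satisfies*
$$n\ge c\,\frac{H^4\ln A+H^3\ln(|S|/\delta)}{\varepsilon^2}.$$

Since $n\le T$, Theorem 2 is optimal in this range, up to an absolute constant, in all five parameters. Its ratio to the minimax rate is of order
$$1+\frac{H\ln A}{\ln(|S|A/\delta)}.$$
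So in this range Q-learning attains the minimax rate exactly when $\ln(|S|A/\delta)=\Omega(H\ln A)$.

For the polynomial rate we have $n\le\lceil HT^\omega\rceil$ and $\sum_{t\le T}\alpha_t\le T^{1-\omega}/(1-\omega)$. Both terms of its bound in Theorem 3 are therefore necessary, up to constants depending on $\omega$. In particular, on $M_1$ the linear rate overtakes any given polynomial rate once $\delta$ is small enough.

Our last result concerns the constant. By Theorem 2, the failure probability of Q-learning is at most $\exp(-2\varepsilon^2T/H^3+o(T))$. A standard two-point argument gives the following limit for all algorithms.

**Theorem 6** *Fix $\gamma>1/4$. For every small $\varepsilon$ there are two MDPs such that, for any estimator of $Q^*$ using $T$ synchronous steps, the larger of its two probabilities of erring by more than $\varepsilon$ is at least $\exp(-I_\varepsilon T-o(T))$, where*
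$$I_\varepsilon\sim\frac{128}{9(4\gamma-1)}\cdot\frac{\varepsilon^2}{H^3}\qquad\text{as }\varepsilon\to0.$$

As $\gamma\to1$, the ratio of the two constants tends to $64/27<2.4$. We do not determine the exact constant for Q-learning.

## 5. Background from Exponential Moments

For a bounded random variable $X$ and $\theta>0$, let
$$\mathcal R_\theta(X)=\frac1\theta\ln E\,e^{\theta X}.$$
This functional is monotone in $X$ and commutes with adding a constant. We need three more standard properties.

**Lemma 7**

1. *With probability at least $1-\delta$ we have $X\le\mathcal R_\theta(X)+\ln(1/\delta)/\theta$.*
2. *$\mathcal R_\theta(\max_{i\le k}X_i)\le\max_{i\le k}\mathcal R_\theta(X_i)+(\ln k)/\theta$.*
3. *If $a,b\ge0$, $\theta'>0$ and $\theta'\ge(a+b)\theta$, then $\mathcal R_\theta(aX+bY)\le a\mathcal R_{\theta'}(X)+b\mathcal R_{\theta'}(Y)$.*

**Proof** The first part is Markov's inequality. The second follows from $e^{\theta\max_iX_i}\le\sum_ie^{\theta X_i}$. For the third, put $p=a\theta/\theta'$ and $q=b\theta/\theta'$. Since $p+q\le1$, Hölder's inequality gives
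$$E\big[(e^{\theta'X})^p(e^{\theta'Y})^q\big]\le(Ee^{\theta'X})^p(Ee^{\theta'Y})^q.$$
Taking logarithms completes the proof. ■

For $v\in[0,H]$ and real $\eta\ne0$, define
$$\phi_\eta(v)=\frac1\eta\ln\Big(1-\frac vH+\frac vHe^{\eta H}\Big),\qquad\phi_0(v)=v.$$
This is the function that appears in the proof of Hoeffding (1963). It is increasing in $v$, and $e^{\eta\phi_\eta(v)}$ is affine in $v$. The second part of the next lemma shows that it is compatible with discounting.

**Lemma 8**

1. *If $\eta'\le\eta$, then $0\le\phi_\eta(v)-\phi_{\eta'}(v)\le(\eta-\eta')H^2/8$.*
2. *For all real $\eta$, all $r\in[0,1]$ and all $v\in[0,H]$, we have $\eta\,(r+\gamma\phi_\eta(v))\le\eta\,\phi_\eta(r+\gamma v)$.*

**Proof** Fix $v$ and let $\psi(\eta)=\eta\phi_\eta(v)$. Then $\psi''(\eta)$ is the variance of a distribution on $\{0,H\}$, so it lies in $[0,H^2/4]$. Since $\phi_\eta(v)=\int_0^1\psi'(x\eta)\,dx$, its derivative in $\eta$ is $\int_0^1x\psi''(x\eta)\,dx\in[0,H^2/8]$. This proves the first part.

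Now fix $\eta$ and let $f(v)=\eta\phi_\eta(v)$. This function is concave, and $f(v)\ge\eta v$ by the first part. Writing $r+\gamma v=(1-\gamma)(Hr)+\gamma v$, we get
$$f(r+\gamma v)\ge(1-\gamma)f(Hr)+\gamma f(v)\ge\eta r+\gamma f(v).$$
■

## 6. Applying Exponential Moments to Q-learning

We measure the error from the envelopes $\phi_{\pm\eta}(Q^*)$ instead of from $Q^*$. Fix a sign $\sigma$, equal to $+1$ for the upper tail and $-1$ for the lower tail. For $\eta\ge0$ define
$$D_t^\eta(z)=\sigma\big(Q_t(z)-\phi_{\sigma\eta}(Q^*(z))\big).$$
Thus $D_t^0=\sigma(Q_t-Q^*)$ is the error that we want to bound. By Lemma 8,
$$D_t^\eta\le D_t^{\eta'}\le D_t^\eta+(\eta-\eta')H^2/8\qquad\text{for }0\le\eta'\le\eta.\tag{2}$$

Let $U_{+1}(s)=U(s)$ and $U_{-1}(s)=\{\pi^*(s)\}$. Correspondingly, let $A_{+1}=A$ and $A_{-1}=1$. The following lemma applies to both models.

**Lemma 9** *Let $\eta>0$, and suppose that $z$ is updated at step $t$ with the sample $(r,s')$. Put*
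$$\xi_t=\sigma\big(r+\gamma\phi_{\sigma\eta}(V^*(s'))-\phi_{\sigma\eta}(Q^*(z))\big).$$
*Then*
$$D_t^\eta(z)\le(1-\alpha_t)D_{t-1}^\eta(z)+\alpha_t\gamma\max_{b\in U_\sigma(s')}D_{t-1}^\eta(s',b)+\alpha_t\xi_t.\tag{3}$$
*Moreover, given the past and the choice of $z$, we have $E\,e^{\lambda\xi_t}\le1$ for all $\lambda\in[0,\eta]$.*

**Proof** By (1), relation (3) holds with equality if the maximum in it is replaced by
$$\sigma\Big(\max_{b\in U(s')}Q_{t-1}(s',b)-\phi_{\sigma\eta}(V^*(s'))\Big).$$
For $\sigma=1$ this is at most $\max_bD_{t-1}^\eta(s',b)$, because $\phi_\eta(V^*(s'))\ge\phi_\eta(Q^*(s',b))$ for every $b$. For $\sigma=-1$ it is at most $D_{t-1}^\eta(s',\pi^*(s'))$. This proves (3).

Write $\zeta=\sigma\eta$. By Lemma 8, and since $e^{\zeta\phi_\zeta}$ is affine,
$$E\,e^{\zeta(r+\gamma\phi_\zeta(V^*(s')))}\le E\,e^{\zeta\phi_\zeta(r+\gamma V^*(s'))}=e^{\zeta\phi_\zeta(Q^*(z))}.$$
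This says that $Ee^{\eta\xi_t}\le1$. Jensen's inequality extends it to $\lambda\in[0,\eta]$. ■

## 7. Synchronous Q-learning

This section proves Theorems 2 and 3. We first reduce the whole table to a scalar recursion. Write $\rho_t=1-\alpha_t/H$. Given positive numbers $\theta_t$ and $\eta_t$, define
$$C_t=\max_z\mathcal R_{\theta_t}\big(D_t^{\eta_t}(z)\big)+\frac{\eta_tH^2}8.$$
By (2) we always have $C_t\le H+\eta_tH^2/8$. By (2) and Lemma 7, for each $z$, with probability at least $1-\delta$,
$$\sigma\big(Q_T(z)-Q^*(z)\big)\le C_T+\frac{\ln(1/\delta)}{\theta_T}.\tag{4}$$

**Lemma 10** *Suppose that $\theta_{t-1}\ge\rho_t\theta_t$ and $\eta_{t-1}\ge\eta_t\ge\alpha_t\theta_t$. Then*
$$C_t\le\rho_tC_{t-1}+(1-\rho_t)\left(\frac{\eta_tH^2}8+\frac{\gamma H\ln A_\sigma}{\theta_{t-1}}\right).$$

**Proof** Let $D=D_{t-1}^{\eta_t}$ and $x=C_{t-1}-\eta_tH^2/8$. By (2), every entry of $D$ satisfies $\mathcal R_{\theta_{t-1}}(D(z))\le x$.

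Fix a pair $z$ and a state $j$. The coefficients $1-\alpha_t$ and $\alpha_t\gamma$ sum to $\rho_t$, so Lemma 7 gives
$$\mathcal R_{\theta_t}\Big((1-\alpha_t)D(z)+\alpha_t\gamma\max_{b\in U_\sigma(j)}D(j,b)\Big)\le\rho_tx+\frac{\alpha_t\gamma\ln A_\sigma}{\theta_{t-1}}.$$
Call the right side $y$, and note that it does not depend on $j$.

The sample $(r,s')$ of $z$ at step $t$ is independent of $D$, and it determines $\xi_t$. We condition on this sample and apply the last inequality with $j=s'$. Lemma 9 then yields
$$E\,e^{\theta_tD_t^{\eta_t}(z)}\le e^{\theta_ty}\,E\,e^{\theta_t\alpha_t\xi_t}\le e^{\theta_ty}.$$
Hence $C_t\le y+\eta_tH^2/8$. This is the claim, since $\alpha_t=H(1-\rho_t)$. ■

### 7.1 Synchronous Q-learning using the Rescaled Linear Rate

**Proof of Theorem 2** Let $u_t=t+\gamma H$, so that $\alpha_t=H/u_t$ and $\rho_t=u_{t-1}/u_t\ge\gamma$. Let $\kappa=\sqrt{8\ln A_\sigma}$. For a number $\eta>0$ to be chosen below, put
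$$\eta_t=\eta+\frac\kappa{\sqrt{u_t}},\qquad\theta_t=\frac{\eta_tu_t}H.$$
The sequence $\eta_t$ is nonincreasing, so the conditions of Lemma 10 hold.

Since $\theta_{t-1}\ge\kappa\sqrt{u_{t-1}}/H\ge\kappa\gamma\sqrt{u_t}/H$, we have
$$\frac{\gamma H\ln A_\sigma}{\theta_{t-1}}\le\frac{H^2\kappa}{8\sqrt{u_t}}.$$
This also holds when $\kappa=0$. Multiplying the inequality of Lemma 10 by $u_t$ gives
$$u_tC_t\le u_{t-1}C_{t-1}+\frac{H^2}8\Big(\eta+\frac{2\kappa}{\sqrt{u_t}}\Big).$$

We sum over $t$, using
$$u_0C_0\le\gamma H^2+\frac{H^2}8\big(\eta u_0+\kappa\sqrt{u_0}\big),\qquad\sum_{t=1}^Tu_t^{-1/2}\le2\big(\sqrt{u_T}-\sqrt{u_0}\big).$$
As $u_T\ge T$, the result is
$$C_T\le\frac{\gamma H^2}T+\frac{\eta H^2}8+\sqrt{\frac{2H^4\ln A_\sigma}T}.$$

Finally, $\theta_T\ge\eta T/H$, and
$$\min_{\eta>0}\left(\frac{\eta H^2}8+\frac{H\ln(1/\delta)}{\eta T}\right)=\sqrt{\frac{H^3\ln(1/\delta)}{2T}}.$$
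Both tail bounds now follow from (4). The bound on the norm follows from a union bound over $2N\le2|S|A$ events, together with $H^2/\varepsilon\le H^3/\varepsilon^2$. ■

### 7.2 Synchronous Q-learning using Polynomial and Linear Rates

For these rates it is enough to keep $\theta_t$ and $\eta_t$ constant over a final interval.

**Lemma 11** *Suppose that $\alpha_t\le\alpha$ for $t_0<t\le T$, where $\alpha>0$, and let $\ell$ be as in Theorem 3. With probability at least $1-\delta$,*
$$\|Q_T-Q^*\|\le H\exp\Big(-\frac1H\sum_{t_0<t\le T}\alpha_t\Big)+H\sqrt{\frac{\alpha\ell}2}.$$

**Proof** Take $\theta_t=\theta$ and $\eta_t=\alpha\theta$ for $t_0\le t\le T$. Lemma 10 and the bound $C_{t_0}\le H+\alpha\theta H^2/8$ give
$$C_T\le H\prod_{t_0<t\le T}\rho_t+\frac{\alpha\theta H^2}8+\frac{H\ln A}\theta.$$
Apply (4) with $\delta/(2N)$ to all pairs and both signs. Then choose $\theta$ to minimize $\alpha\theta H^2/8+\ell/\theta$. ■

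**Proof of Theorem 3** For the polynomial rate take $t_0=\lfloor T/2\rfloor$. We may use $\alpha=2T^{-\omega}$, and the sum of the rates is at least $T^{1-\omega}/2$.

For the linear rate take $t_0+1=\lceil2H^2\ell/\varepsilon^2\rceil$. We may use $\alpha=1/(t_0+1)$, and the sum is at least $\ln(T/(t_0+1))$.

In both cases each term in Lemma 11 is at most $\varepsilon/2$. ■

## 8. Asynchronous Q-learning

Lemma 10 does not apply when the choice of the updated pair depends on the table. We replace it with an argument on individual runs. It shows that a large error is always witnessed by about $H$ stretches of noise, each belonging to a single pair. A union bound over the witnesses then costs about $H\ln(NT)$, and $\ln(1/\delta)$ is paid only once.

Fix $\sigma$, $\eta>0$ and times $0\le t_0<t_1\le T$. As in Bertsekas and Tsitsiklis (1996) and Even-Dar and Mansour (2003), we bound the error by the sum of two processes. They start from $Y_{t_0}(z)=\|Q_{t_0}-Q^*\|$ and $W_{t_0}(z)=0$. At step $t$ only the entry $z_t$ changes:
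$$Y_t(z_t)=(1-\alpha_t)Y_{t-1}(z_t)+\alpha_t\gamma\max_zY_{t-1}(z),$$
$$W_t(z_t)=(1-\alpha_t)W_{t-1}(z_t)+\alpha_t\gamma\max_zW_{t-1}(z)+\alpha_t\xi_t.$$
Induction using (2) and (3) gives $D_t^\eta\le Y_t+W_t$. The process $Y$ does not depend on $\sigma$ or $\eta$, and $\|Y_t\|$ is nonincreasing.

**Lemma 12** *Suppose that an interval contains every pair at least $m$ times, and that its learning rates are at least $\underline\alpha$, where $m\underline\alpha\le1$. Over this interval, $\|Y_t\|$ is multiplied by at most $\exp(-m\underline\alpha/(2H))$.*

**Proof** Let $y$ be the norm at the start of the interval. Each update of $z$ satisfies $Y_t(z)-\gamma y\le(1-\alpha_t)(Y_{t-1}(z)-\gamma y)$. At the end, every entry is therefore at most
$$\gamma y+(1-\underline\alpha)^m(1-\gamma)y\le\Big(1-\frac{m\underline\alpha}{2H}\Big)y.$$
■

A *segment* consists of a time interval $I\subseteq(t_0,t_1]$ and a pair $z$. Its *weight* is $\sum_{t\in I:\,z_t=z}\alpha_t\xi_t$. Let $\overline W_t=\max_{t_0\le u\le t}\max_zW_u(z)$, which is nonnegative.

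**Lemma 13** *On every run there are at most $\lceil H\rceil$ segments, with disjoint intervals, whose total weight is at least $\overline W_{t_1}/2$.*

**Proof** We construct the segments backward in time. Set $\tau_0=t_1$, and write $x_k=\overline W_{\tau_k}$. If $x_k=0$ we stop. Otherwise, choose $u\le\tau_k$ and $z$ with $W_u(z)=x_k$. Let $\tau_{k+1}$ be the last time in $[t_0,u)$ at which $W(z)\le\gamma x_k$. It exists because $W_{t_0}(z)=0$. The $k$th segment consists of $(\tau_{k+1},u]$ and $z$.

The pair $z$ is updated at step $\tau_{k+1}+1$. Just before that step, both $W(z)$ and $\gamma\max W$ are at most $\min\{\gamma x_k,x_{k+1}\}$. Just before each later update of $z$ in the segment, we have $W(z)>\gamma x_k\ge\gamma\max W$, so the update changes $W(z)$ by at most $\alpha_t\xi_t$. The weight of the segment is therefore at least
$$x_k-\min\{\gamma x_k,x_{k+1}\}=\max\{x_k/H,\ x_k-x_{k+1}\}.$$

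Let $h=\lceil H\rceil$. If we stop before constructing $h$ segments, the total weight is at least $x_0$. Otherwise, since $x_k$ is nonincreasing, the first $h$ segments have total weight at least $\max\{x_h,\ x_0-x_h\}\ge x_0/2$. ■

**Lemma 14** *Let $T\ge2$, and suppose that $\alpha_t\le\alpha$ on $(t_0,t_1]$, where $\alpha>0$. Under any strategy, with probability at least $1-\delta$,*
$$\|Q_{t_1}-Q^*\|\le\|Y_{t_1}\|+H\sqrt{\alpha\big(\lceil H\rceil\ln(NT^2)+\ln(2/\delta)\big)}.$$

**Proof** Let $\Lambda=\lceil H\rceil\ln(NT^2)+\ln(2/\delta)$, let $\theta>0$, and take $\eta=\alpha\theta$. Fix a family of segments with disjoint intervals. Its total weight, multiplied by $\theta$, has the form $\sum_t\lambda_t\xi_t$, where $\lambda_t\in[0,\eta]$ is known before the $t$th sample is drawn. By Lemma 9, $E\exp(\sum_t\lambda_t\xi_t)\le1$. The total weight thus exceeds $\Lambda/\theta$ with probability at most $e^{-\Lambda}$.

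There are at most $(NT^2)^{\lceil H\rceil}$ families of at most $\lceil H\rceil$ segments. By Lemma 13, with probability at least $1-\delta$ we have $\overline W_{t_1}\le2\Lambda/\theta$ for both signs. On this event, (2) gives
$$\|Q_{t_1}-Q^*\|\le\|Y_{t_1}\|+\frac{2\Lambda}\theta+\frac{\alpha\theta H^2}8.$$
The best choice of $\theta$ gives the claim. ■

**Proof of Theorem 4** Let $T_j=\lfloor T/2^j\rfloor$ and $e_j=\|Q_{T_j}-Q^*\|$. Let $\tau=128\,mLH\ell_T$, and let $J$ be the first index with $T_J<\tau$.

Fix $j<J$. On $(T_{j+1},T_j]$ the learning rates lie between $64LH/T_j$ and $128LH/T_j\le1/m$. This interval contains $k\ge T_j/(4mL)$ disjoint blocks of length $mL$. By the Azuma–Hoeffding inequality, at least $k/4$ of them contain every pair $m$ times, except with probability
$$e^{-k/8}\le e^{-4\ell_T}\le\frac\delta{3T}.$$
In that case Lemma 12 shows that $\|Y\|$ is multiplied by at most $e^{-2}<1/4$.

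Now apply Lemma 14 with failure probability $2\delta/(3T)$, and note that $\lceil H\rceil\ln(NT^2)+\ln(3T/\delta)\le\ell_T$. Since $J\le T$, with probability at least $1-\delta$ we have, for all $j<J$,
$$e_j\le\frac{e_{j+1}}4+f_j,\qquad\text{where }f_j=\sqrt{\frac{128LH^3\ell_T}{T_j}}.$$

On this event $e_j\le2f_j+H\tau/T_j$ for all $j\le J$. For $j=J$ this holds because $e_J\le H$. The step from $j+1$ to $j$ follows from $T_{j+1}\ge T_j/4$. The case $j=0$ is the theorem. ■

## 9. Lower Bounds

A *trial state* is a state at which every action earns reward 1, returns to the same state with probability $\gamma$, and otherwise moves to an absorbing state with reward 0. Its optimal value is $v=1/(1-\gamma^2)\in[H/2,H]$.

The MDP $M_1$ consists of the absorbing state with reward 0, an absorbing state with reward 1, one trial state with $A$ actions, and $|S|-3$ trial states with one action each. Since $Q_0=0$, the estimate at the first absorbing state is always zero.

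In Subsections 9.1 and 9.2 we assume the hypotheses of Theorem 5, with $c$ sufficiently small. In particular $H\ge4$, and the algorithm succeeds with probability at least $1-\delta$.

### 9.1 The Cost of Confidence

**Lemma 15** *We have $H\prod_{t\le T}(1-\alpha_t/H)\le\varepsilon$ and $\sum_{t\le T}\alpha_t\ge\frac H2\ln\frac H\varepsilon\ge3H$.*

**Proof** The first expression is the error at the absorbing state with reward 1, and this error is deterministic. The second claim follows from $1-x\ge e^{-2x}$ for $0\le x\le1/2$. ■

The memory $n$ is therefore defined. We call $(T-n,T]$ the *window*. The learning rates in the window sum to between $H$ and $H+1$, and the earlier rates sum to at least $H$.

**Lemma 16** *The memory satisfies $n=\Omega(H^3\ln(|S|/\delta)/\varepsilon^2)$.*

**Proof** Consider a trial state with one action. Let $X_t$ be its estimate, and let $F$ be the event $v-X_T>\varepsilon$. Put $\Delta=48\varepsilon/H^2\le1/H$. Define a second law $\Pr'$ by lowering the return probability of this state to $p=\gamma-\Delta$ during the window.

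Let $d_t=v-E'X_t$. Then $d_{T-n}\ge0$, and in the window
$$d_t=\big(1-\alpha_t(1-\gamma p)\big)d_{t-1}+\alpha_t\gamma\Delta v.$$
Since $1/H\le1-\gamma p\le3/H$, we obtain
$$d_T\ge(1-e^{-1})\frac{\gamma\Delta v}{1-\gamma p}\ge\frac{\Delta H^2}{24}=2\varepsilon.$$
As $v-X_T\le H$, it follows that $\Pr'(F)\ge\varepsilon/H$.

The likelihood ratio of $\Pr'$ to $\Pr$ has second moment $(1+\Delta^2H/\gamma)^n\le e^{2nH\Delta^2}$. By the Cauchy–Schwarz inequality,
$$\Pr(F)\ge(\varepsilon/H)^2\exp\left(-4608\,n\varepsilon^2/H^3\right).$$

The $|S|-3$ trial states with one action evolve independently, so $(1-\Pr(F))^{|S|-3}\ge1-\delta$. Hence $\Pr(F)\le2\delta/(|S|-3)\le8\delta/|S|$. For small $c$ we also have $8(H/\varepsilon)^2\le(H/\varepsilon)^{5/2}\le\delta^{-5/6}$. Combining these bounds gives
$$\frac{4608\,n\varepsilon^2}{H^3}\ge\frac16\ln\frac{|S|}\delta.$$
■

### 9.2 The Cost of Maximization

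Assume now that $A\ge2$, and let $j=\lceil\ln A\rceil$. The next lemma allows arbitrary weights, which is what lets us handle arbitrary learning rates.

**Lemma 17** *Let $k\ge800H$ be an integer, and let $B_t(a)$ be independent Bernoulli variables with mean $\gamma$. If $b_1,\dots,b_{jk}\ge0$ have sum at least $H/16$, then*
$$G(b):=E\max\Big\{0,\ \max_{2\le a\le A}\sum_{t=1}^{jk}b_t\big(B_t(a)-\gamma\big)\Big\}\ge\frac1{1152}\sqrt{\frac Hk}.$$

**Proof** The function $G$ is convex, positively homogeneous and invariant under permutations of the weights. Averaging over permutations gives $G(b)\ge\frac H{16jk}\,G(1,\dots,1)$.

Split the $jk$ indices into $j$ groups of size $k$. The centered sum over one group has standard deviation $\sqrt{k\gamma/H}\ge20$. By the Berry–Esseen theorem, its standardized distribution function is within $1/20$ of the standard normal one. A standard normal variable exceeds $1/8$ with probability at least $0.45$. So the sum is at least $\frac1{12}\sqrt{k/H}$ with probability at least $0.4>1/e$.

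For a given action, this happens in all $j$ groups with probability at least $e^{-j}\ge1/(eA)$. It therefore happens for one of the $A-1\ge A/2$ actions with probability at least $1-e^{-1/(2e)}>1/6$. Thus $G(1,\dots,1)\ge\frac j{72}\sqrt{k/H}$, and the claim follows. ■

**Lemma 18** *The memory satisfies $n=\Omega(H^4\ln A/\varepsilon^2)$.*

**Proof** Consider the trial state with $A$ actions, and let $B_t(a)$ indicate that action $a$ returns to it at step $t$. We replace the maximum in (1) by an action $a_t$ that is determined before step $t$:
$$X_t(a)=(1-\alpha_t)X_{t-1}(a)+\alpha_t\big(1+\gamma B_t(a)X_{t-1}(a_t)\big),\qquad X_0(a)=0.$$
By induction, $X_t(a)$ is at most the Q-learning estimate for action $a$. The mean $\mu_t=EX_t(a)$ is the same for every fixed $a$. With $d_t=EX_{t-1}(a_t)-\mu_{t-1}$, it satisfies
$$\mu_t-v=\big(1-\alpha_t(1-\gamma^2)\big)(\mu_{t-1}-v)+\gamma^2\alpha_td_t.\tag{5}$$

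*Choosing the actions.* Cut the window greedily into consecutive blocks whose learning rates sum to a number in $[1,2)$, ignoring a final remainder. Group consecutive blocks into disjoint couples. There are at least $\lfloor H/4\rfloor\ge H/8$ couples. We take $a_t=1$ at all times except in the second block of a couple.

Let $I=(u,u']$ be the first block of a couple. For $t\in I$ put
$$b_t=\gamma\mu_{t-1}\,\alpha_t\prod_{t<i\le u'}(1-\alpha_i).$$
Define $Z(1)=0$, and $Z(a)=\sum_{t\in I}b_t(B_t(a)-\gamma)$ for $a\ge2$. Throughout the second block we use the smallest action $a^*$ that maximizes $Z$.

*The gain from one couple.* The vector $X_u$ and the variables $X_t(1)$, $t\in I$, are independent of $\{B_t(a):t\in I,\ a\ge2\}$. Given these Bernoulli variables, the expectation of $X_{u'}(a)$ is therefore $\mu_{u'}+Z(a)$, for every $a$. Hence
$$EX_{u'}(a^*)=\mu_{u'}+g,\qquad\text{where }g=E\max_aZ(a)\ge0.$$
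In the second block, each step multiplies $EX_t(a^*)-\mu_t$ by $1-\alpha_t$. So over that block
$$\sum_t\alpha_td_t=g\Big(1-\prod_t(1-\alpha_t)\Big)\ge\frac g2.$$

This also shows that $d_t\ge0$ at all times. The rates before the window sum to at least $H$, so (5) gives $\mu_t\ge v/2\ge H/4$ for $t\ge T-n$. Consequently $\sum_{t\in I}b_t\ge H/16$.

*Summing the gains.* Fewer than $H/16$ blocks are longer than $16n/H$. So at least $H/16$ couples have a first block of length at most $16n/H$. Let
$$k=\left\lceil\max\left\{800H,\ \frac{16n}{Hj}\right\}\right\rceil.$$
For each of these couples, we pad the weights with zeros and apply Lemma 17, obtaining $g\ge\sqrt{H/k}/1152$.

Now expand (5). By Lemma 15, the initial condition contributes at least $-\varepsilon$. The product of the factors $1-\alpha_t(1-\gamma^2)$ over the window is at least $e^{-4(H+1)/H}\ge e^{-5}$. Thus, for an absolute constant $c_1>0$,
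$$\mu_T-v\ge-\varepsilon+c_1\sqrt{H^3/k}.$$

On the other hand, the success guarantee gives $\mu_T-v\le\varepsilon+\delta H\le2\varepsilon$. Hence $k\ge c_1^2H^3/(9\varepsilon^2)$. For small $c$ this exceeds $801H$, so the second term attains the maximum in the definition of $k$. Then $k\le32n/(Hj)$, and the lemma follows. ■

Lemmas 15, 16 and 18 together prove Theorem 5.

### 9.3 Lower Bound for Arbitrary Estimators

**Proof of Theorem 6** Take a trial state with one action, together with its absorbing state, and change its return probability to $p$. Its value is then $1/(1-\gamma p)$. Following Azar et al. (2013), let $p=(4\gamma-1)/(3\gamma)$ in the first MDP. In the second MDP choose $p'>p$ so that the value is larger by $2\varepsilon+\varepsilon^2$. As $\varepsilon\to0$,
$$p'-p\sim\frac{2\varepsilon(1-\gamma p)^2}\gamma.$$

An estimate with error at most $\varepsilon$ tells the two MDPs apart. It therefore yields a test between the Bernoulli distributions with means $p$ and $p'$, based on $T$ independent samples. By the theorem of Chernoff (1952), the larger error probability of any such test is at least $\exp(-I_\varepsilon T-o(T))$, where
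$$I_\varepsilon=-\min_{0\le x\le1}\ln\Big(p^x(p')^{1-x}+(1-p)^x(1-p')^{1-x}\Big).$$
A second order expansion gives $I_\varepsilon\sim(p'-p)^2/(8p(1-p))$. Substituting $1-\gamma p=4/(3H)$ and $\gamma^2p(1-p)=(4\gamma-1)/(9H)$ gives the stated constant. ■
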